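# The smoothing ℓ₁-exact penalty method on Riemannian manifolds without assuming convergence of the iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Ferreira, Haeser, Maculan, Mallma Ramirez and Prudente proved that their smoothing ℓ₁-exact penalty method yields bounded multipliers and a KKT point, provided that the smoothing parameters tend to infinity, the whole sequence of iterates converges, and its limit satisfies the extended Mangasarian–Fromovitz constraint qualification. We remove the convergence assumption without changing the method. If the iterates are bounded and their cluster points satisfy a strictly weaker constraint qualification, then the inequality penalty parameters are eventually constant, the multipliers are bounded, and every cluster point is a KKT point, however slowly the smoothing parameters diverge. We then treat the case in which regularity is known at one cluster point only. For smoothing schedules fixed in advance, we find the growth condition that is necessary and sufficient for the KKT guarantee. Under this condition, we identify the weakest local constraint qualifications at a feasible cluster point that ensure, for all objectives and all admissible parameters and smoothing functions, bounded multipliers and the KKT conditions, respectively. A local error bound ensures neither.

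**Key words:** Riemannian optimization, penalty methods, smoothing, constraint qualifications, global convergence.

**AMS subject classifications:** 90C30, 90C46, 65K05.

## 1 Introduction

We consider the problem

$$\underset{p\in\mathcal M}{\text{Minimize}}\ f(p)\quad\text{subject to}\quad h(p)=0,\quad g(p)\le 0, \tag{1}$$

on a connected complete Riemannian manifold $\mathcal M$ of dimension $n\ge1$, with $f:\mathcal M\to\mathbb R$, $h:\mathcal M\to\mathbb R^s$ and $g:\mathcal M\to\mathbb R^m$ of class $C^1$.

Liu and Boumal [13] solved (1) by smoothing the ℓ₁-exact penalty function, and analyzed their method under linear independence of the active constraint gradients. Birgin, Ferreira, Haeser, Maculan, Mallma Ramirez and Prudente [7] allowed general smoothing functions and gave each constraint its own penalty parameter. Their main result [7, Theorem 10] assumes that the smoothing parameters tend to infinity, that *the whole sequence of iterates converges*, and that the limit satisfies the extended Mangasarian–Fromovitz constraint qualification (EMFCQ). It concludes that the multiplier estimates are bounded and that the limit is a KKT point. Their KKT result for cluster points [7, Theorem 17] assumes instead that *all penalty parameters stay bounded*. Both of these assumptions on the run can fail at once, even with linear constraints and global minimization of the subproblems (Example 3).

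The closest later work is [8]. It proves multiplier boundedness and the KKT conditions at every accumulation point satisfying EMFCQ, for a nonsmooth ℓ₁ scheme and for two smooth augmented Lagrangian schemes with adaptive smoothing rules. In [7], by contrast, the smoothing parameters are prescribed in advance, so the penalty parameters may outgrow them. A strictly satisfied inequality can then keep a multiplier that does not vanish. This is the main obstacle to a cluster point theory for the method.

For the standard safeguarded augmented Lagrangian method, bounded multipliers are known under quasinormality [3], also on manifolds [2]. In Euclidean space, with locally Lipschitz constraint gradients, the local error bound is the weakest condition for this property [5]; see also [12]. We will see that this last theory does not transfer to the method of [7].

We study the algorithm of [7] unchanged, with smoothing parameters tending to infinity. Two conditions are introduced in Section 2, the *aligned MFCQ* (AMFCQ) and *tempered regularity* (TR). They satisfy EMFCQ ⇒ AMFCQ ⇒ TR. Our results are the following.

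1. **Bounded runs.** If the iterates are bounded and AMFCQ holds at their cluster points, then all conclusions of [7, Theorem 10] hold at every cluster point, and the inequality penalty parameters are eventually constant (Theorem 6). For runs in a compact set on which AMFCQ holds, with the standard smoothing functions and geometric schedules, all but $O(\log(1/\varepsilon))$ outer iterations pass an $\varepsilon$-KKT test (Theorem 7).

2. **A single cluster point.** Under an explicit growth condition (S) on the smoothing schedule, any cluster point satisfying TR is a KKT point, and AMFCQ gives bounded multipliers along the corresponding subsequence (Theorem 8). Every schedule violating (S) admits a polynomial problem with a strictly feasible cluster point that is not a KKT point (Theorem 9).

3. **Weakest constraint qualifications.** At feasible points, neither AMFCQ nor TR can be replaced in Theorem 8 by a weaker local condition on the constraints (Theorems 11 and 12). For AMFCQ this holds for every pair of smoothing functions. For TR the smoothing functions are constructed in the proof.

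Several ingredients come from earlier work. The sign condition in AMFCQ is that of Hestenes' quasinormality [11], whose use for bounding multipliers is due to [3]. TR is modeled on the cone-continuity property [6], and the search for the exact qualification attached to an algorithm follows [4, 5]. Gonzaga and Castillo [10] showed that the single penalty weight of a related Euclidean smoothing method stabilizes under MFCQ. Examining the iterations at which the largest of several penalty parameters increases is a device from the analysis of augmented Lagrangian methods; see [1].

Section 2 presents the constraint qualifications and the smoothing functions. Section 3 recalls the algorithm and proves its basic properties. Section 4 contains the convergence theorems, Section 5 the necessity results, and Section 6 some closing remarks.

## 2 Basic concepts and terminology

We write $\operatorname{grad}$ for the Riemannian gradient, $d$ for the Riemannian distance, and $t_+=\max\{t,0\}$, and we set $\operatorname{sign}0=0$. Closed bounded subsets of $\mathcal M$ are compact. Limits of tangent vectors are taken in the tangent bundle.

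### 2.1 Constraint qualifications

Let $\Omega$ be the feasible set of (1), and let $\mathcal A_+(p)=\{j: g_j(p)\ge0\}$. For $(a,b)\in\mathbb R^s\times\mathbb R^m_+$, put

$$D(p,a,b):=\sum_{i=1}^s a_i\operatorname{grad}h_i(p)+\sum_{j=1}^m b_j\operatorname{grad}g_j(p).$$

For $\bar p\in\Omega$, the polar of the linearized cone is the closed cone

$$\mathcal L(\bar p)^\circ=\{D(\bar p,a,b):\ a\in\mathbb R^s,\ b\in\mathbb R^m_+,\ b_j=0\text{ for }j\notin\mathcal A_+(\bar p)\}.$$

A point $\bar p$ is a *KKT point* if $\bar p\in\Omega$ and $-\operatorname{grad}f(\bar p)\in\mathcal L(\bar p)^\circ$. The pairs $(a,b)$ realizing this inclusion are its *Lagrange multipliers*.

A point $\bar p\in\mathcal M$ satisfies *EMFCQ* if the system

$$D(\bar p,a,b)=0,\qquad b\ge0,\qquad b_j=0\ \text{ for } j\notin\mathcal A_+(\bar p) \tag{2}$$

has only the zero solution. We say that $a\in\mathbb R^s$ is *aligned at* $q$ if $a_ih_i(q)>0$ whenever $a_i\ne0$.

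**Definition 1.** A point $\bar p\in\mathcal M$ satisfies *AMFCQ* if (2) has no nonzero solution $(a,b)$ such that $a$ is aligned at every term of some sequence converging to $\bar p$.

At a feasible point, this is quasinormality when $m=0$ and MFCQ when $s=0$.

**Definition 2.** A sequence $(q^\ell,a^\ell,b^\ell)\in\mathcal M\times\mathbb R^s\times\mathbb R^m_+$ is *tempered at* $\bar p\in\mathcal M$ if:

- **(T1)** $q^\ell\to\bar p$, $a^\ell$ is aligned at $q^\ell$, and $b^\ell_j=0$ for $j\notin\mathcal A_+(\bar p)$;
- **(T2)** $|a_i^\ell|\to\infty$ whenever $h_i(\bar p)\neq0$, and $b_j^\ell\to\infty$ whenever $g_j(\bar p)>0$;
- **(T3)** there is $\alpha>0$ such that, for each $j$, either $b_j^\ell\to\infty$ or $\|(a^\ell,b^\ell)\|_1^\alpha\, g_j(q^\ell)_+\to0$.

The point $\bar p$ satisfies *TR* if, whenever a tempered sequence at $\bar p$ has $D(q^\ell,a^\ell,b^\ell)\to v$, we have $\bar p\in\Omega$ and $v\in\mathcal L(\bar p)^\circ$.

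Both conditions depend only on $h$ and $g$ near $\bar p$, and neither presupposes feasibility. We will use AMFCQ through the following estimate.

**Lemma 1.** *Let AMFCQ hold at every point of a nonempty compact set $\Gamma$. There are $\gamma,\delta>0$ such that*

$$\|D(q,a,b)\|\ge\gamma\|(a,b)\|_1$$

*whenever $d(q,\Gamma)\le\delta$, $a$ is aligned at $q$, $b\ge0$, and $b_j=0$ for all $j$ with $g_j(q)<-\delta$.*

*In particular, suppose AMFCQ holds at $\bar p$, (T1) holds, and $\|D(q^\ell,a^\ell,b^\ell)\|$ is bounded. Then $(a^\ell,b^\ell)$ is bounded.*

*Proof.* Suppose that the estimate fails for $\gamma=\delta=1/\ell$ at $(q^\ell,a^\ell,b^\ell)$, for every $\ell$. Normalize so that $\|(a^\ell,b^\ell)\|_1=1$. A subsequence converges to some $(\bar p,a,b)$ with $\bar p\in\Gamma$, $(a,b)\ne0$ and $D(\bar p,a,b)=0$.

If $b_j>0$, then $g_j(q^\ell)\ge-1/\ell$ for large $\ell$, so $j\in\mathcal A_+(\bar p)$. If $a_i\ne0$, then $a_i^\ell$ eventually has the sign of $a_i$. Hence $a$ is aligned at $q^\ell$ for large $\ell$, which contradicts AMFCQ.

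For the last assertion, take $\Gamma=\{\bar p\}$ and note that $g_j(q^\ell)\ge-\delta$ for $j\in\mathcal A_+(\bar p)$ and large $\ell$. □

A point $\bar p\in\Omega$ is an *AKKT point* if there are $q^\ell\to\bar p$, $a^\ell\in\mathbb R^s$ and $b^\ell\ge0$ such that $\operatorname{grad}f(q^\ell)+D(q^\ell,a^\ell,b^\ell)\to0$ and $b_j^\ell\to0$ for $j\notin\mathcal A_+(\bar p)$. The conditions RCPLD and CRSC used in [7] involve only the constraints. The only fact we need about them is that an AKKT point satisfying either one is a KKT point [2, Theorems 3.4 and 3.5].

**Proposition 2.**

1. *EMFCQ implies AMFCQ, and AMFCQ implies TR.*
2. *At a feasible point, each of RCPLD and CRSC implies TR.*
3. *If $(h,g)$ satisfies EMFCQ at $\bar p$, then $(Bh,g)$ satisfies AMFCQ at $\bar p$ for every matrix $B$ with $s$ columns.*
4. *If $\mathcal M=\mathbb R^n$, $h$ and $g$ are affine, and $\Omega\neq\emptyset$, then TR holds at every point.*

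*Proof.* The first implication in item 1 is immediate. For the second, take a tempered sequence with $D(q^\ell,a^\ell,b^\ell)\to v$. Its coefficients are bounded by Lemma 1, so (T2) forces $\bar p\in\Omega$. Passing to a convergent subsequence of coefficients gives $v\in\mathcal L(\bar p)^\circ$.

For item 2, such a sequence shows that $\bar p$ is an AKKT point for any objective with gradient $-v$ at $\bar p$. It is therefore a KKT point for that objective, which means $v\in\mathcal L(\bar p)^\circ$.

For item 3, a solution $(a,b)$ of (2) for the constraints $(Bh,g)$ has $B^Ta=0$ and $b=0$. Thus $a^TBh$ vanishes identically, and $a$ can be aligned at a point only if $a=0$.

For item 4, take $y\in\Omega$ and a tempered sequence with $D(q^\ell,a^\ell,b^\ell)\to v$. Then

$$\langle D(q^\ell,a^\ell,b^\ell),\bar p-y\rangle\ge\sum_i a_i^\ell h_i(\bar p)+\sum_j b_j^\ell g_j(\bar p).$$

By (T1), all terms on the right are nonnegative for large $\ell$. If $\bar p\notin\Omega$, one of them tends to infinity by (T2), which is impossible. Hence $\bar p\in\Omega$. The gradients are constant, so $D(q^\ell,a^\ell,b^\ell)$ and its limit belong to $\mathcal L(\bar p)^\circ$. □

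**Example 1.** Let $\mathcal M=\mathbb R^2$ and $\bar p=0$.

(i) For the well-known system $h(x,y)=(x,xe^y)$, a solution of (2) has $a_1=-a_2$, while $h_1$ and $h_2$ always have the same sign. Thus AMFCQ holds. However, $q^\ell=(1/\ell,0)$ and $a^\ell=(-\ell,\ell)$ show that the origin is an AKKT point for $f=-y$, and it is not a KKT point. So EMFCQ, RCPLD and CRSC all fail.

(ii) For $g(x,y)=(x,-x,xy)$, the error bound $d(p,\Omega)\le\|g(p)_+\|_1$ holds. The sequence $q^\ell=(1/\ell,0)$, $b^\ell=(0,0,\ell)$ is tempered with $\alpha=1/2$. Its gradient combination is $(0,1)\notin\mathcal L(0)^\circ=\mathbb R\times\{0\}$. Thus TR and AMFCQ fail.

### 2.2 Smooth approximations of the absolute value

The following is a condensed, equivalent form of [7, Definition 6].

**Definition 3.** Let $\phi:\mathbb R\times\mathbb R_{++}\to\mathbb R$ be $C^1$. We call $\phi_\tau=\phi(\cdot,\tau)$ a *smoothing function* if:

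1. each $\phi_\tau$ is convex and positive on $\mathbb R\setminus\{0\}$;
2. $\phi_\tau'(0)=0$, $\phi'_\tau$ is strictly increasing near $0$, and $\phi'_\tau(t)\to\pm1$ as $t\to\pm\infty$;
3. as $(t,\tau)\to(\bar t,\infty)$, we have $\phi_\tau(t)\to|\bar t|$ and, if $\bar t\ne0$, $\phi_\tau'(t)\to\operatorname{sign}\bar t$.

In particular, $\phi'_\tau(t)$ is nondecreasing in $t$, lies in $[-1,1]$, and has the sign of $t$.

**Example 2.** Up to terms independent of $t$, the six functions of [7, Example 1] form three families, which we call *standard*:

- the algebraic family $(|t|^r+\tau^{-r/2})^{1/r}$, $r>1$, with $|\phi'_\tau(t)|=\big(1+(\sqrt\tau|t|)^{-r}\big)^{-(r-1)/r}$ for $t\neq0$;
- the logarithmic family $\tau^{-1}\ln\cosh(\tau t)$, with $\phi'_\tau(t)=\tanh(\tau t)$;
- the Huber family, with $|\phi_\tau'(t)|=\min\{1,c\tau|t|\}$ and $c\in\{1,2\}$.

All of them satisfy

$$1-|\phi'_\tau(t)|\le \frac1{\sqrt\tau\,|t|},\qquad \tau\ge1,\ t\ne0. \tag{3}$$

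## 3 Smooth ℓ₁-exact penalty algorithm

Given smoothing functions $\varphi_\tau$ and $\psi_\theta$, let

$$\mathbb L_{(\tau,\theta)}(p,\rho,\sigma)=f(p)+\sum_{i=1}^s\rho_i\varphi_\tau(h_i(p))+\sum_{j=1}^m\sigma_j\big(g_j(p)+\psi_\theta(g_j(p))\big).$$

**Algorithm 1** ([7, Algorithm 1]).

**Step 0.** Fix $\tilde\beta,\hat\beta\in(0,1)$, $\tilde\nu,\hat\nu>1$, positive vectors $\rho^1,\sigma^1$, positive sequences $(\tau_k),(\theta_k)$, and nonnegative tolerances $\epsilon_k\to0$. Choose $p^0\in\mathcal M$ and set $k=1$.

**Step 1.** Find $p^k$ with $\|\operatorname{grad}\mathbb L_{(\tau_k,\theta_k)}(p^k,\rho^k,\sigma^k)\|\le\epsilon_k$.

**Step 2.** For all $i$ and $j$, set

$$\rho_i^{k+1}=\begin{cases}\rho_i^k&\text{if }|h_i(p^k)|\le\tilde\beta|h_i(p^{k-1})|,\\ \tilde\nu\rho_i^k&\text{otherwise,}\end{cases}\qquad
\sigma_j^{k+1}=\begin{cases}\sigma_j^k&\text{if }g_j(p^k)_+\le\hat\beta g_j(p^{k-1})_+,\\ \hat\nu\sigma_j^k&\text{otherwise.}\end{cases}$$

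**Step 3.** Increase $k$ by one and return to Step 1.

A *run* is an infinite sequence $(p^k)_{k\ge0}$ obeying these rules. We call $|h_i|$ and $(g_j)_+$ the *violations* of the constraints. As in [7], we work under the assumption

**(A1)** $\tau_k\to\infty$ and $\theta_k\to\infty$.

The multiplier estimates are

$$\lambda_i^k=\rho_i^k\varphi'_{\tau_k}(h_i(p^k)),\qquad \mu_j^k=\sigma_j^k\big(1+\psi'_{\theta_k}(g_j(p^k))\big),$$

so that Step 1 reads

$$\|\operatorname{grad}f(p^k)+D(p^k,\lambda^k,\mu^k)\|\le\epsilon_k. \tag{4}$$

The effect of smoothing on an inequality satisfied with margin $\delta>0$ is measured by

$$\omega_k(\delta):=1+\psi'_{\theta_k}(-\delta)\ge0.$$

Under (A1), $\omega_k(\delta)\to0$ for every $\delta>0$. The next lemma collects elementary facts, in the spirit of [7, Lemma 15] and [8, Lemma 3.3].

**Lemma 3.** *Under (A1), every run has the following properties.*

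1. *The vector $\lambda^k$ is aligned at $p^k$, $|\lambda_i^k|\le\rho_i^k$, and $0\le\mu_j^k\le2\sigma_j^k$.*
2. *If $g_j(p^k)\ge0$, then $\mu_j^k\ge\sigma_j^k$. If $g_j(p^k)\le-\delta$, then $\mu_j^k\le\sigma_j^k\omega_k(\delta)$.*
3. *If $\sigma_j^{k+1}>\sigma_j^k$, then $g_j(p^k)>0$.*
4. *Either $\rho_i^k\to\infty$ or $|h_i(p^k)|=O(\tilde\beta^k)$. Either $\sigma_j^k\to\infty$ or $g_j(p^k)_+=O(\hat\beta^k)$.*
5. *Let $p^k\to\bar p$ along an infinite set $K\subset\mathbb N$. Along $K$, $|\lambda_i^k|\to\infty$ if $h_i(\bar p)\ne0$, and $\mu_j^k\to\infty$ if $g_j(\bar p)>0$.*

*Proof.* Items 1 and 2 follow from Definition 3, and item 3 from Step 2. A penalty parameter that does not tend to infinity is eventually constant, so its test in Step 2 holds for all large $k$. This gives item 4.

If $h_i(\bar p)\ne0$, then $\rho_i^k\to\infty$ by item 4, while $|\varphi'_{\tau_k}(h_i(p^k))|\to1$ along $K$. If $g_j(\bar p)>0$, then $\sigma_j^k\to\infty$ and item 2 applies. This proves item 5. □

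The analysis now reduces to controlling the multipliers of the strictly satisfied inequalities.

**Lemma 4.** *Assume (A1). Let $p^k\to\bar p$ along $K$, and suppose that*

$$\lim_{k\in K}\mu_j^k=0\qquad\text{for all }j\notin\mathcal A_+(\bar p). \tag{5}$$

1. *If $\bar p$ satisfies TR, then it is a KKT point.*
2. *If $\bar p$ satisfies AMFCQ, then in addition $(\lambda^k,\mu^k)_{k\in K}$ is bounded and its cluster points are Lagrange multipliers at $\bar p$.*

*Proof.* Obtain $b^k$ from $\mu^k$ by setting the components outside $\mathcal A_+(\bar p)$ to zero. By (4) and (5), $D(p^k,\lambda^k,b^k)\to-\operatorname{grad}f(\bar p)$ along $K$. Lemma 3 gives (T1) and (T2) for $(p^k,\lambda^k,b^k)_{k\in K}$.

To verify (T3), pass to a subsequence on which each $g_j(p^k)$ has constant sign. With $\nu=\max\{\tilde\nu,\hat\nu\}$, we have $\|(\lambda^k,b^k)\|_1=O(\nu^k)$. Choose $\alpha>0$ with $\nu^\alpha\hat\beta<1$.

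If $g_j(p^k)\le0$ on the subsequence, or if $(\sigma_j^k)$ is bounded, then the second alternative in (T3) holds; in the latter case use item 4 of Lemma 3. Otherwise $j\in\mathcal A_+(\bar p)$ and $b_j^k\ge\sigma_j^k\to\infty$. The subsequence is therefore tempered, and item 1 follows.

Under AMFCQ, item 1 applies by Proposition 2. Lemma 1 and (5) give boundedness along all of $K$. The last assertion follows by taking limits in (4) and using (5). □

We close the section with a regular problem to which the convergence results of [7] do not apply.

**Example 3.** On $\mathcal M=\mathbb R^2\times\mathbb S^1$, with points $(x,z)$, take $f=-x_1z_1-x_2z_2$, $h=x$ and $m=0$. The constraint gradients are linearly independent everywhere. Use the Huber function that equals $\tau t^2/2$ for $|t|\le1/\tau$. Assume (A1), let $p^0$ be feasible, and let $1<\rho_1^1<\rho_2^1<\tilde\nu\rho_1^1$.

Let $p^k$ be any global minimizer of the $k$th subproblem. For fixed $z$, the unique minimizer in $x$ and the minimum value are

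$$x_i=\frac{z_i}{\rho_i^k\tau_k},\qquad -\frac1{2\tau_k}\Big(\frac{z_1^2}{\rho_1^k}+\frac{z_2^2}{\rho_2^k}\Big).$$

Hence $z^k=\pm e_i$, where $i$ indexes the smaller penalty parameter, and only $h_i$ is violated at $p^k$. By induction, $h_i(p^{k-1})=0$. So only $\rho_i$ is increased, and it becomes the larger parameter, by a factor less than $\tilde\nu$.

Thus $z^k$ alternates between $\{\pm e_1\}$ and $\{\pm e_2\}$. The run is bounded but does not converge, and both penalty parameters tend to infinity.

## 4 Convergence analysis

### 4.1 Optimality guarantees for bounded runs

An inequality whose penalty parameter is about to increase has a multiplier at least as large as that parameter. Under AMFCQ, a large multiplier can be balanced only by strictly satisfied inequalities. Their multipliers, in turn, are a vanishing fraction of the largest inequality penalty parameter. The next lemma turns this into a bound.

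**Lemma 5.** *Assume (A1), and let $\Gamma,\gamma,\delta$ be as in Lemma 1. Let $G$ bound the norms of the gradients of $f$, $h_i$ and $g_j$ on $U=\{q:d(q,\Gamma)\le\delta\}$. Suppose that, for some $k_0\ge1$,*

$$p^k\in U,\qquad\epsilon_k\le1,\qquad \hat\nu\, mG\,\omega_k(\delta)\le\gamma/2\qquad\text{for all }k\ge k_0. \tag{6}$$

*Then, for all $k$,*

$$\|\sigma^k\|_\infty\le\bar\sigma:=\max\Big\{\hat\nu^{k_0}\|\sigma^1\|_\infty,\ \frac{2\hat\nu(G+1)}\gamma\Big\},\qquad
\|\lambda^k\|_\infty\le\Lambda:=\max\{\tilde\nu^{k_0}\|\rho^1\|_\infty,\ \bar\sigma\}.$$

*Proof.* Both bounds are clear for $k\le k_0$. For $k\ge k_0$, put $b_j^k=0$ if $g_j(p^k)<-\delta$, and $b_j^k=\mu_j^k$ otherwise. Lemma 3 gives $\|\mu^k-b^k\|_1\le m\,\omega_k(\delta)\|\sigma^k\|_\infty$. By Lemma 1 and (4),

$$\gamma\|(\lambda^k,b^k)\|_1\le\|D(p^k,\lambda^k,b^k)\|\le G+1+mG\,\omega_k(\delta)\|\sigma^k\|_\infty.$$

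Suppose that $\|\sigma^k\|_\infty\le\bar\sigma$. Then (6) and the definition of $\bar\sigma$ yield

$$\|(\lambda^k,b^k)\|_1\le\frac{G+1}\gamma+\frac{\bar\sigma}{2\hat\nu}\le\frac{\bar\sigma}{\hat\nu}. \tag{7}$$

If $\sigma_j$ is increased at iteration $k$, then $g_j(p^k)>0$, so $\sigma_j^k\le\mu_j^k=b_j^k$. Consequently $\sigma_j^{k+1}\le\hat\nu b_j^k\le\bar\sigma$. The other components do not change, so $\|\sigma^{k+1}\|_\infty\le\bar\sigma$. Induction proves the first bound, and (7) gives the second. □

We can now state the main theorem.

**Theorem 6.** *Assume (A1). Let $(p^k)$ be a bounded run whose cluster points all satisfy AMFCQ. Then:*

1. *the sequence $(\sigma^k)$ is eventually constant;*
2. *the sequences $(\lambda^k)$ and $(\mu^k)$ are bounded;*
3. *every cluster point of $(p^k)$ is feasible and is a KKT point;*
4. *for every cluster point $(\bar p,\bar\lambda,\bar\mu)$ of $(p^k,\lambda^k,\mu^k)$, the pair $(\bar\lambda,\bar\mu)$ is a Lagrange multiplier at $\bar p$.*

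*Proof.* The set $\Gamma$ of cluster points is nonempty and compact, and $d(p^k,\Gamma)\to0$. Since $\epsilon_k\to0$ and $\omega_k(\delta)\to0$, condition (6) holds for some $k_0$. Lemma 5, Step 2 and the inequality $\mu_j^k\le2\sigma_j^k$ give items 1 and 2.

Let $p^k\to\bar p$ along $K$, and let $g_j(\bar p)=-2\delta'<0$. For large $k\in K$, we have $\mu_j^k\le\bar\sigma\omega_k(\delta')\to0$. Thus (5) holds, and Lemma 4 gives items 3 and 4. □

Theorem 10 of [7] is the special case of a convergent run whose limit satisfies EMFCQ. Theorem 6 also covers Example 3, which shows that item 1 has no counterpart for $(\rho^k)$.

Although $(\rho^k)$ may be unbounded, the number of inaccurate iterates can be bounded. Consider the stopping test of [7, Section 5], written with the Riemannian norm:

$$\max\Big\{\|h(p^k)\|_\infty,\ \|g(p^k)_+\|_\infty,\ \max_j|\min\{-g_j(p^k),\mu_j^k\}|,\ \|\operatorname{grad}f(p^k)+D(p^k,\lambda^k,\mu^k)\|\Big\}\le\varepsilon. \tag{8}$$

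**Theorem 7.** *Fix the problem, the smoothing functions, and parameters satisfying (A1). Let AMFCQ hold on a compact set $\Gamma$. There are constants $\bar\sigma$ and $C$ such that, for every run contained in $\Gamma$ and every $\varepsilon\in(0,1/2]$, test (8) fails for at most*

$$k(\varepsilon)+C\log(1/\varepsilon)$$

*indices $k\geq1$. Here $k(\varepsilon)$ is the least nonnegative integer such that*

$$\epsilon_k\le\varepsilon,\qquad\bar\sigma\,\omega_k(\varepsilon)\le\varepsilon,\qquad|\varphi'_{\tau_k}(\pm\varepsilon)|\ge\tfrac12\qquad\text{for all }k>k(\varepsilon).$$

*If the smoothing functions are standard, $\tau_k$ and $\theta_k$ grow at least geometrically, and $\epsilon_k$ decays at least geometrically, then the whole bound is $O(\log(1/\varepsilon))$.*

*Proof.* The index $k_0$ in (6) can be chosen independently of the run. Hence so can $\bar\sigma$ and $\Lambda$ in Lemma 5.

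Let $k>k(\varepsilon)$. The last term in (8) is at most $\varepsilon$ by (4). The $j$th complementarity term is at most $\varepsilon$ if $|g_j(p^k)|\le\varepsilon$. The same holds if $g_j(p^k)<-\varepsilon$, because then $0\le\mu_j^k\le\bar\sigma\omega_k(\varepsilon)\le\varepsilon$. So (8) can fail only if some violation exceeds $\varepsilon$.

If $|h_i(p^k)|>\varepsilon$, then $\rho_i^k\le2|\lambda_i^k|\le2\Lambda$. Also $\sigma_j^k\le\bar\sigma\le\Lambda$ for all $j$. Thus any constraint whose violation exceeds $\varepsilon$ has penalty parameter at most $2\Lambda$. Each parameter takes at most $N$ values in $(0,2\Lambda]$, with $N$ independent of the run and of $\varepsilon$.

The iterations at which a parameter has a given value are consecutive. Its test in Step 2 holds at each of them, except at the last one if there is a last one. Let $V\ge1$ bound all violations on $\Gamma$, and let $\beta=\max\{\tilde\beta,\hat\beta\}$. Apart from that exception, the violation at the $t$th of these iterations is at most $\beta^tV$. Hence (8) fails for at most

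$$(s+m)N\Big(1+\frac{\log(V/\varepsilon)}{\log(1/\beta)}\Big)$$

indices $k>k(\varepsilon)$.

For standard smoothing functions, (3) shows that the inequalities defining $k(\varepsilon)$ hold once $\epsilon_k\le\varepsilon$, $\tau_k\ge4\varepsilon^{-2}$ and $\theta_k\ge\max\{1,\bar\sigma^2\varepsilon^{-4}\}$. This proves the last assertion. □

Theorem 7 counts outer iterations only. A logarithmic bound of this kind is known for the safeguarded augmented Lagrangian method when its penalty parameter stays bounded [9].

### 4.2 Optimality guarantees at a single cluster point

We now drop boundedness of the run and assume regularity at one cluster point only. The relevant condition on the smoothing schedule is

**(S)** $\displaystyle\sup_k\ \hat\nu^{\,k}\,\omega_k(\delta)<\infty$ for every $\delta>0$.

It involves neither the problem nor the run. It can be met for any $\psi$, by choosing $\theta_k\ge k$ so large that $\omega_k(1/k)\le\hat\nu^{-k}$.

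**Theorem 8.** *Assume (A1) and (S), and let $p^k\to\bar p$ along an infinite set $K$.*

1. *If $\bar p$ satisfies TR, then $\bar p$ is feasible and is a KKT point.*
2. *If $\bar p$ satisfies AMFCQ, then in addition $(\lambda^k,\mu^k)_{k\in K}$ is bounded and its cluster points are Lagrange multipliers at $\bar p$.*

*Condition (S) may be omitted if the whole run converges to $\bar p$, or if $\|\sigma^k\|_\infty\,\omega_k(\delta)\to0$ for every $\delta>0$.*

*Proof.* By Lemma 4, it suffices to prove (5). Let $g_j(\bar p)=-2\delta<0$. For large $k\in K$, Lemma 3 gives

$$\sigma_j^{k+1}=\sigma_j^k,\qquad 0\le\mu_j^k\le\sigma_j^k\omega_k(\delta).$$

The ratio $\sigma_j^k/\hat\nu^k$ never increases, and it is divided by $\hat\nu$ at each of these infinitely many iterations. So it tends to zero, and (S) gives $\sigma_j^k\omega_k(\delta)\to0$.

If the whole run converges to $\bar p$, then $\sigma_j^k$ is eventually constant, and the same limit follows from (A1). In the remaining case this limit is assumed. □

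By Proposition 2, this theorem contains the KKT conclusions of [7, Theorems 13 and 17]. It also shows that, under (A1) and (S), every cluster point is a KKT point when the constraints are affine and consistent in $\mathbb R^n$, however degenerate they are.

**Example 4.** Under (A1), the formulas of Example 2 give the following.

| Family of $\psi$ | $\omega_k(\delta)$ as $k\to\infty$ | (S) holds |
|---|---|---|
| algebraic | $\sim\frac{r-1}{r}\,\delta^{-r}\theta_k^{-r/2}$ | if and only if $\hat\nu^k=O(\theta_k^{r/2})$ |
| logarithmic | $\sim2e^{-2\delta\theta_k}$ | if and only if $\theta_k/k\to\infty$ |
| Huber | eventually $0$ | always |

The experiments in [7] use $r=2$, $\hat\nu=10$ and $\theta_k=10^{k-1}$. This schedule satisfies (S) for all three families, and it lies exactly at the threshold for the algebraic one.

## 5 Necessity of the assumptions

This section shows that the hypotheses of Theorem 8 are sharp. As in the convergence theorems, a run may use any point accepted by Step 1.

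### 5.1 The smoothing schedule

**Theorem 9.** *Fix a smoothing function $\psi$ and any parameters of Algorithm 1, for $s=0$ and $m=1$, that satisfy (A1). Suppose that $(\hat\nu^k\omega_k(\delta))$ is unbounded for some $\delta>0$. Then the problem on $\mathbb R^2$ with*

$$f(x,y)=-3\delta y(x-x^3),\qquad g(x,y)=\delta(3x-x^3-1)$$

*has a bounded run, made of exact stationary points of the subproblems, with a cluster point $\bar p$ such that $g(\bar p)<0$ and $\operatorname{grad}f(\bar p)\ne0$. In particular, $\bar p$ satisfies EMFCQ and is not a KKT point.*

*Proof.* Choose $k_1<k_2<\cdots$ with $\omega_{k_\ell}(\delta)>0$ and $\hat\nu^{k_\ell}\omega_{k_\ell}(\delta)\to\infty$. Let $n_\ell$ be the integer for which

$$y_\ell:=\sigma^1\hat\nu^{n_\ell}\omega_{k_\ell}(\delta)\in[1,\hat\nu).$$

Then $n_\ell\to\infty$ because $\omega_k(\delta)\to0$, and $k_\ell-n_\ell\to\infty$ by the choice of $k_\ell$. Set $k_0=n_0=0$, and pass to a subsequence such that $n_\ell$ and $k_\ell-n_\ell$ are strictly increasing for $\ell\ge0$. Then

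$$0<n_\ell-n_{\ell-1}\le k_\ell-k_{\ell-1}-1.$$

Put $p^0=(-1,0)$ and $p^{k_\ell}=(0,y_\ell)$ for $\ell\ge1$. Among the indices strictly between $k_{\ell-1}$ and $k_\ell$, put $p^k=(1,0)$ for the first $n_\ell-n_{\ell-1}$, and $p^k=(-1,0)$ for the others.

We have $g(1,0)=\delta$, $g(-1,0)=-3\delta$ and $g(0,y)=-\delta$. So $\sigma$ is increased exactly at the visits to $(1,0)$. It follows that $\sigma^{k_\ell}=\sigma^1\hat\nu^{n_\ell}$ and $\mu^{k_\ell}=y_\ell$.

The gradients of $f$ and $g$ vanish at $(\pm1,0)$. At $(0,y_\ell)$ they are $(-3\delta y_\ell,0)$ and $(3\delta,0)$. Hence the left side of (4) is zero for all $k\ge1$. Finally, a subsequence of $(0,y_\ell)$ converges to a point $(0,\bar y)$ with $\bar y\ge1$, which has the stated properties. □

### 5.2 The constraint qualifications

Fix $\bar p\in\Omega$. A *local copy* of (1) is a problem on $\mathcal M$ with $C^1$ data $(\tilde f,\tilde h,\tilde g)$ such that $(\tilde h,\tilde g)=(h,g)$ near $\bar p$. A local condition on the constraints at $\bar p$ cannot distinguish a problem from its local copies. The next lemma provides points away from $\bar p$ through which a run can pass in order to adjust its penalty parameters.

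**Lemma 10.** *There are a neighborhood $W$ of $\bar p$ and a convergent sequence $z_k\to z$ in $\mathcal M$ with the following property. Given $w\in T_{\bar p}\mathcal M$ and vectors $y^k\in\mathbb R^{s+m}$ with $\|y^k\|=O(k^{-3})$, there is a local copy such that:*

1. *$(\tilde h,\tilde g)=(h,g)$ on $W$, and $\operatorname{grad}\tilde f(\bar p)=w$;*
2. *$(\tilde h,\tilde g)(z_k)=y^k$, and the gradients of all the data vanish at $z_k$.*

*In particular, $z$ is feasible and every $z_k$ is stationary for every subproblem.*

*Proof.* Take $z\ne\bar p$ and disjoint coordinate neighborhoods of $\bar p$ and $z$. In the first, choose compactly supported smooth functions $\chi$ and $\tilde f$, with $\chi=1$ on an open neighborhood $W$ of $\bar p$ and $\operatorname{grad}\tilde f(\bar p)=w$.

Identify the second neighborhood with $\mathbb R^n$, with $z=0$, and let $z_k=e_1/k$. Let $\chi_0$ be smooth, supported in the unit ball, and equal to $1$ near the origin. The functions $\chi_k(x)=\chi_0(4k^2(x-z_k))$ have disjoint supports contained in one compact set, and the $C^1$ norm of $y^k\chi_k$ is $O(1/k)$. Hence the series in

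$$(\tilde h,\tilde g):=\chi\cdot(h,g)+\sum_k y^k\chi_k$$

converges in $C^1$. These data have the required properties. □

We first show that AMFCQ is necessary for bounded multipliers, whichever smoothing functions are used.

**Theorem 11.** *Suppose that AMFCQ fails at $\bar p\in\Omega$. Fix any smoothing functions, any $\tilde\beta,\hat\beta\in(0,1)$, any $\tilde\nu=\hat\nu=\nu>1$, and any sequence $\theta_k\to\infty$, for instance one satisfying (S). Then there are a local copy, a choice of the remaining parameters satisfying (A1), and a bounded run with only feasible cluster points, such that*

$$p^{2\ell}\to\bar p,\qquad\|(\lambda^{2\ell},\mu^{2\ell})\|_1\to\infty.$$

*Proof.* Let $(a,b)\ne0$ solve (2), with $a$ aligned along a sequence $q^t\to\bar p$. We may assume that $q^t\in W$ and that the signs of $h_i(q^t)$ and $g_j(q^t)$ do not depend on $t$. Index all constraints by $r\in\{1,\dots,s+m\}$, and let $c_r$ be the violation of constraint $r$. Let $I$ be the support of $(a,b)$, and put $\beta=\min\{\tilde\beta,\hat\beta\}$. The initial penalty parameter is $|a_i|$ or $b_j$ for a constraint in $I$, and $1$ for the others.

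We choose $p^0,p^2,p^4,\dots$ inductively as a subsequence of $(q^t)$. We set $p^{2\ell+1}=z_{2\ell+1}$, $y^k=0$ for even $k$, and

$$y_r^{2\ell+1}=\begin{cases}(2\ell+1)^{-3},&r\in I,\\ \beta\,c_r(p^{2\ell}),&r\notin I.\end{cases}$$

The point $p^{2\ell}$ is taken so far along $(q^t)$ that $c_r(p^{2\ell})\le(2\ell+1)^{-3}$ for all $r$ and, when $\ell\ge1$,

$$c_r(p^{2\ell})\le\beta y_r^{2\ell-1}\ \text{ for all }r,\qquad
\|D(p^{2\ell},a,b)\|+\sum_{j\in\mathcal A_+(\bar p)}|\psi'_{\theta_{2\ell}}(g_j(p^{2\ell}))|\le\nu^{-2\ell}. \tag{9}$$

This is possible because all left sides tend to zero along $(q^t)$, and $y_r^{2\ell-1}=0$ only if $c_r$ vanishes on the whole sequence $(q^t)$. Note that $\|y^k\|=O(k^{-3})$.

With these constraint values, Step 2 multiplies exactly the parameters indexed by $I$ by $\nu$ at odd iterations, and changes nothing at even iterations. Choose $\tau_k\ge k$ so that

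$$|\varphi'_{\tau_{2\ell}}(h_i(p^{2\ell}))-\operatorname{sign}h_i(p^{2\ell})|\le\nu^{-2\ell}\qquad\text{for all }i\text{ and all }\ell\ge1.$$

Together with (9), this gives

$$(\lambda^{2\ell},\mu^{2\ell})=\nu^\ell(a,b)+(a^*,b^*)+o(1).$$

Here $(a^*,b^*)$ vanishes on $I$. Outside $I$, we have $a_i^*=\operatorname{sign}h_i(q^t)$, while $b_j^*=1$ if $j\in\mathcal A_+(\bar p)$ and $b_j^*=0$ otherwise.

By (9), $D(p^{2\ell},\lambda^{2\ell},\mu^{2\ell})\to D(\bar p,a^*,b^*)$. Apply Lemma 10 with $w=-D(\bar p,a^*,b^*)$. For this local copy, the left side of (4) is zero for odd $k$ and tends to zero for even $k$. Taking it as $\epsilon_k$, we obtain a run whose cluster points are $\bar p$ and $z$. □

The last theorem shows that TR is necessary for the KKT conclusion. Condition (T3) is what allows some penalty parameters to be driven to large values while the others stay fixed.

**Theorem 12.** *Suppose that TR fails at $\bar p\in\Omega$. Then there are a local copy, smoothing functions and parameters satisfying (A1) and (S), and a bounded run with only feasible cluster points, such that $\bar p$ is a cluster point and is not a KKT point of the local copy.*

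*Proof.* Let $(q^\ell,a^\ell,b^\ell)$ be tempered with exponent $\alpha$, and let $D(q^\ell,a^\ell,b^\ell)\to v\notin\mathcal L(\bar p)^\circ$. Write $\mathcal A=\mathcal A_+(\bar p)$. We pass to subsequences without relabeling.

*Part 1: normalization.* Consider the finitely many functions $h_i$, $h_i-h_{i'}$, $g_j$ and $g_j-g_{j'}$. The boundaries of their zero sets are closed and nowhere dense. Move each $q^\ell$ off these boundaries, keeping its coefficients. Alignment is an open condition, so sufficiently small moves preserve temperedness and the limit $v$. Now each of these functions either is nonzero at $q^\ell$ or vanishes near $q^\ell$. We may assume that its sign at $q^\ell$ is independent of $\ell$, and that $q^\ell\in W$.

Call two equalities, or two inequalities in $\mathcal A$, *equivalent* if they have the same value at $q^\ell$. Equivalent constraints have the same gradient there. Replace the coefficients in each class by their average. This preserves $D(q^\ell,a^\ell,b^\ell)$, the norm $\|(a^\ell,b^\ell)\|_1$, and temperedness.

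Next add $\eta\operatorname{sign}h_i(q^\ell)$ to each $a_i^\ell$, and add $\eta$ to $b_j^\ell$ for $j\in\mathcal A$. For small $\eta\in(0,1)$, the new limit, still denoted by $v$, remains outside the closed cone $\mathcal L(\bar p)^\circ$. The sequence stays tempered, since its norm changes by a bounded amount and $g_j(q^\ell)_+\to0$.

Put $N_\ell=\|(a^\ell,b^\ell)\|_1$. A bounded subsequence would give $v\in\mathcal L(\bar p)^\circ$, so $N_\ell\to\infty$. We may assume that $N_\ell>\max\{4,2/\eta\}$ and that $b_j^\ell$ has a limit in $[\eta,\infty]$ for each $j\in\mathcal A$. Call the equalities, and the inequalities with $b_j^\ell\to\infty$, *driven*. Call the other inequalities *frozen*.

*Part 2: target penalty parameters.* Take $\tilde\nu=\hat\nu=2$ and $\rho_i^1=1$. Let

$$e_i^\ell=1+\#\{i':|h_{i'}(q^\ell)|>|h_i(q^\ell)|\}\le s,$$

and let the target $R_i^\ell$ be the power of $2$ in $[N_\ell^{2e_i^\ell},2N_\ell^{2e_i^\ell})$. If $h_i(q^\ell)\ne0$, then $\eta\le|a_i^\ell|\le N_\ell$, and hence

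$$\tfrac\eta2N_\ell^{-2e_i^\ell}<|a_i^\ell|/R_i^\ell\le N_\ell^{1-2e_i^\ell}.$$

Since $N_\ell>2/\eta$, these ranges are disjoint and move down as $e_i^\ell$ increases. Consequently the origin and the points

$$\big(h_i(q^\ell),\ a_i^\ell/R_i^\ell\big),\qquad i=1,\dots,s, \tag{10}$$

lie on the graph of a strictly increasing function with values in $(-1,1)$.

For $j\in\mathcal A$, choose $\kappa_j\in(-1,1)$ with the same signs, order and ties as the numbers $g_j(q^\ell)$. Put $n_j^\ell=\lfloor\log_2b_j^\ell\rfloor$ if $j$ is driven, and $n_j^\ell=0$ if $j$ is frozen. Along a subsequence, $n_j^\ell\ge0$ and $2^{-n_j^\ell}b_j^\ell\to d_j\in(0,\infty)$. Define the initial parameter and the target by

$$\sigma_j^1=\frac{d_j}{1+\kappa_j},\qquad S_j^\ell=2^{n_j^\ell}\sigma_j^1.$$

Then $b_j^\ell/S_j^\ell-1\to\kappa_j$, and equivalent indices have identical ratios. After discarding finitely many $\ell$, the origin and the points

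$$\big(g_j(q^\ell),\ b_j^\ell/S_j^\ell-1\big),\qquad j\in\mathcal A,\ g_j(q^\ell)\ne0, \tag{11}$$

also lie on the graph of a strictly increasing function with values in $(-1,1)$. For $j\notin\mathcal A$, set $\sigma_j^1=S_j^\ell=1$.

Let $M_\ell$ be the largest number of doublings needed to bring an initial parameter to its $\ell$th target. Since $N_\ell>4$, we have $M_\ell+2\le(2s+2)\log_2N_\ell$. Taking $\tilde\beta=\hat\beta=\beta:=2^{-\alpha/(2s+2)}$, we obtain

$$\beta^{M_\ell+2}\ge N_\ell^{-\alpha}. \tag{12}$$

Driven targets tend to infinity, so we may assume that each of them at least doubles from $\ell$ to $\ell+1$. By (T3) and the constancy of signs, we may also assume that

$$N_{\ell+1}^\alpha\, g_j(q^{\ell+1})_+\le g_j(q^\ell)_+\qquad\text{for every frozen }j. \tag{13}$$

*Part 3: the iterates.* Step 2 depends only on constraint values, so the iterates can be built before the smoothing functions. Choose $k_*\ge1$ such that $(k+k_*)^{-3}>\beta(k+k_*-1)^{-3}$ for all $k\ge1$. Set $k_1=0$ and $p^0=q^1$.

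Suppose that $p^{k_\ell}=q^\ell$ and that, at the start of iteration $k_\ell+1$, the frozen parameters have their initial values and no driven parameter exceeds its $(\ell+1)$th target. While some driven parameter is below this target, put $p^k=z_k$ and define the components of $y^k$ to be

- $(k+k_*)^{-3}$ for the driven constraints whose parameters are below target;
- $0$ for the other driven constraints;
- $\beta$ times the violation at $p^{k-1}$ for the frozen constraints.

In these iterations, only parameters below target can be doubled. All of them are doubled in each such iteration, except possibly in the first. So all targets are met exactly after $T\le M_{\ell+1}+1$ such iterations.

Put $k_{\ell+1}=k_\ell+T+1$ and $p^{k_{\ell+1}}=q^{\ell+1}$. For frozen $j$, (12) and (13) give

$$g_j(q^{\ell+1})_+\le\beta^{T+1}g_j(q^\ell)_+,$$

and the right side is $\beta$ times the violation at the preceding iterate. So the frozen parameters remain unchanged at iteration $k_{\ell+1}$. The driven ones are at most doubled, and the induction continues.

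Set $y^k=0$ at the indices $k_\ell$. Frozen violations contract by the factor $\beta$ at every iteration, so $\|y^k\|=O(k^{-3})$. Apply Lemma 10 with $w=-v$. The point $\bar p$ is not a KKT point of the resulting local copy.

*Part 4: the smoothing functions.* For $k=k_\ell$ with $\ell\ge2$, let

$$r_k=\frac1k+\|h(q^\ell)\|_1+\sum_{j\in\mathcal A}|g_j(q^\ell)|,$$

and let $r_k=1/k$ for the other $k\geq1$. Then $r_k\to0$.

Choose continuous piecewise linear functions $\tilde u_k$ and $\hat u_k$ that vanish at $0$, increase strictly on $[-r_k,r_k]$, and equal $\operatorname{sign}t$ for $|t|\ge r_k$. For $k=k_\ell$, require also that $\tilde u_k$ interpolate (10) and that $\hat u_k$ interpolate (11).

Let $(\zeta_k)_{k\ge1}$ be a smooth partition of unity on $\mathbb R_{++}$ with $\zeta_k(\tau)=0$ for $|\tau-k|\ge1$, so that $\zeta_k(k)=1$. Define

$$\varphi_\tau(t)=\sum_k\zeta_k(\tau)\int_0^t\tilde u_k,\qquad\psi_\theta(t)=\sum_k\zeta_k(\theta)\int_0^t\hat u_k.$$

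The sums are locally finite. Each integral is convex, is positive for $t\ne0$, and differs from $|t|$ by at most $r_k$. Together with the properties of $\tilde u_k$ and $\hat u_k$, this shows that $\varphi$ and $\psi$ satisfy Definition 3. With $\tau_k=\theta_k=k$, (A1) holds. So does (S), because $\omega_k(\delta)=0$ once $r_k\le\delta$.

At iteration $k_\ell$, $\ell\geq2$, the penalty parameters equal their $\ell$th targets. For large $\ell$ we therefore have $\lambda^{k_\ell}=a^\ell$, and $\mu_j^{k_\ell}=b_j^\ell$ whenever $g_j(q^\ell)\ne0$. If $g_j(q^\ell)=0$, then $\operatorname{grad}g_j(q^\ell)=0$ by Part 1. Hence

$$\operatorname{grad}\tilde f(q^\ell)+D(q^\ell,\lambda^{k_\ell},\mu^{k_\ell})\to-v+v=0.$$

At all other iterations the left side of (4) is zero. Taking this left side as $\epsilon_k$ gives a bounded run whose cluster points belong to $\{\bar p,z\}$ and include $\bar p$. □

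Applied to Example 1(ii), Theorems 11 and 12 show that a local error bound at a feasible cluster point guarantees neither bounded multipliers nor the KKT conditions for Algorithm 1. This contrasts with the results of [5, 12] for the safeguarded augmented Lagrangian method.

## 6 Conclusion

The main theorem of [7] holds for every bounded run whose cluster points satisfy AMFCQ, with no change to the algorithm and no rate imposed on the divergence of the smoothing parameters. When regularity is known at only one cluster point, (S) is the exact requirement on a prescribed smoothing schedule. Under (S), AMFCQ and TR are the weakest local conditions at a feasible cluster point that guarantee bounded multipliers and the KKT conditions, respectively, over all objectives, parameters and smoothing functions.

The necessity results use the full freedom that Step 1 allows, and Theorem 12 also uses the freedom in the choice of smoothing functions. We have not determined whether weaker conditions suffice at infeasible points, for convergent runs, or for a particular inner solver.
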